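# Bias-variance decompositions: the exact price of a hole in the label space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clean bias-variance decomposition splits the expected loss exactly into noise, bias, and variance. Heskes (2025) identifies the continuous losses with this property as the $g$-Bregman divergences, whose domains are convex in suitable coordinates. Classes, angles, directions, and rotations do not form such domains. One might still hope to design a loss for these labels that decomposes approximately.

We show that this is impossible, and determine by how much it fails. If a compact label space contains a $k$-sphere that cannot be filled in, then for every continuous loss there is a distribution of predictions and a label for which bias plus variance is at least $2+1/(k+1)$ times the expected loss. We construct losses that come arbitrarily close to this constant on all spheres and tori, and on a label space of every noncontractible finite homotopy type. The optimal constant is thus $3$ for classes, $5/2$ for angles, and $7/3$ for directions in space. A factor of $2$ remains when bias, variance, and central prediction may be redefined freely, and this too is optimal.

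## 1. Introduction

The bias-variance decomposition of the squared error (Geman et al., 1992) separates the error of a central prediction from the spread of the predictions around it. The same identity holds for Bregman divergences (Pfau, 2013; Wood et al., 2023). Proposals for other losses give up either additivity or the independence of the variance from the label (Domingos, 2000; James, 2003). Heskes (2025) explains this with a uniqueness theorem: up to a change of variables, only Bregman divergences have a clean decomposition.

A uniqueness theorem does not say how badly other losses fail. The question is most pressing for label spaces that carry no clean loss at all. Heskes extends the Bregman decomposition to linear equality constraints, and suggests enlarging the domain when central predictions fall outside it. Under a constraint such as $\|y\|=1$, however, an enlarged domain gives central predictions that are no longer directions. Can we instead keep the label space and choose a loss for which bias and variance add up approximately? In this paper, we prove a lower bound that rules this out and construct losses that match it.

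The qualitative obstruction is classical. Holes prevent continuous averaging (Aumann, 1944; Eckmann, 1954; Chichilnisky and Heal, 1983). The closest recent work is by Huckemann and Lytchak (2026), who use a sphere that cannot be filled in to produce nonunique Fréchet means on noncontractible Alexandrov spaces. Hundrieser et al. (2024) show that nonuniqueness obstructs estimation. For our question, nonuniqueness is not enough: we need two central predictions that are far apart *relative to the variance*, for an arbitrary loss. The inequality we study is a relative of the variance inequality of Sturm (2003) and the barycentric inequality of Mendel and Naor (2013), which concern powers of a given metric. To our knowledge, neither the lower bound over all losses nor the matching losses were known.

Section 2 describes the losses and label spaces, and Section 3 defines the overshoot of a decomposition. Section 4 constructs losses with overshoot close to $2+1/(k+1)$. Section 5 contains our main theorem, which says that no loss does better. In Section 6, we allow other definitions of bias and variance and examine the assumptions. Proofs are collected in the appendix. They do not rely on the uniqueness theorem.

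## 2. Loss Functions and Label Spaces

A *label space* is a nonempty compact set $\mathcal Y\subseteq\mathbb R^d$ that is a retract of one of its open neighborhoods. Finite sets, compact polyhedra, and compact manifolds all qualify. A *loss* is a continuous function $\ell:\mathcal Y\times\mathcal Y\to\mathbb R_{\ge0}$ with $\ell(t,y)=0$ exactly when $t=y$. Here $t$ is the label and $y$ the prediction. We assume no symmetry, smoothness, or triangle inequality.

A *$k$-hole* is a continuous map from the sphere $\mathbb S^k$ to $\mathcal Y$ that has no continuous extension to the ball $\mathbb B^{k+1}$. By Whitehead's theorem, a label space has a hole if and only if it is not contractible. In that case we write $k(\mathcal Y)$ for the smallest dimension of a hole.

> **Example 1.** A label space has a $0$-hole when it is disconnected, as is any finite set of at least two classes. The circle of angles, the torus of several angles, and the rotation group $SO(3)$ have $k(\mathcal Y)=1$. The sphere $\mathbb S^k$ has $k(\mathcal Y)=k$.

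## 3. Approximate Decompositions

Let $\mathcal P$ be the set of Borel probability measures on $\mathcal Y$, which is compact and metrizable in the weak topology. We write $\delta_y$ for a point mass. For predictions $Y\sim\mu$, define the expected loss, the variance, and the set of central predictions by

$$
L(t,\mu)=\mathbb E\,\ell(t,Y),\qquad V(\mu)=\min_{t\in\mathcal Y}L(t,\mu),\qquad C(\mu)=\operatorname*{arg\,min}_{t\in\mathcal Y}L(t,\mu).
$$

The functions $L$ and $V$ are continuous, and $C$ has a closed graph. For a fixed label there is no intrinsic noise, and a clean decomposition reads

$$
\underbrace{L(t,\mu)}_{\text{expected loss}}=\underbrace{\ell(t,y^*)}_{\text{bias}}+\underbrace{V(\mu)}_{\text{variance}},\qquad y^*\in C(\mu). \tag{1}
$$

This is the identity from which Heskes (2025) derives uniqueness. Any lower bound on its failure also applies to the full decomposition with random labels.

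**Definition 1.** The *overshoot* $K(\ell)$ is the smallest $K$ such that

$$
\ell(t,y^*)+V(\mu)\le K\,L(t,\mu) \tag{2}
$$

for all $\mu\in\mathcal P$, $t\in\mathcal Y$, and $y^*\in C(\mu)$. It is infinite if there is no such $K$. We write $K^*(\mathcal Y)$ for the infimum of $K(\ell)$ over all losses on $\mathcal Y$.

A clean loss has overshoot $1$. The overshoot does not depend on unfavorable tie-breaking, and finite ensembles suffice to detect it.

**Proposition 2.** *If $K<K(\ell)$, there are a label $t$ and an equally weighted finite ensemble $\mu$ such that (2) fails for every $y^*\in C(\mu)$.*

> **Example 2.** If $\ell$ is a metric, then $\ell(t,y^*)\le L(t,\mu)+V(\mu)$ and $V(\mu)\le L(t,\mu)$. Hence $K(\ell)\le3$, and $K^*(\mathcal Y)\le 3$ on every label space. For the zero-one loss, the bound on the bias is the familiar factor two for majority voting (Langford and Shawe-Taylor, 2002).
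>
> The squared Euclidean distance is clean on $\mathbb R^{k+1}$. Restrict it to $\mathbb S^k$ and let $\mu$ be uniform. Every point is then central, with variance $2$. For $t=-y^*$, the bias is $4$ and the expected loss is $2$. The overshoot is therefore at least $3$.

## 4. Overlap Losses

Both losses in Example 2 lead to the constant $3$. We now construct asymmetric losses that do better whenever the label space is a sphere of positive dimension.

For $x\in\mathbb R^n$, let $x^+$ and $x^-$ be its positive and negative parts, so that $x=x^+-x^-$. Write $x(\sigma)=\sum_{j\in\sigma}x_j$, and let $\Delta$ be the probability simplex in $\mathbb R^n$. Fix $k\ge0$ and put

$$
\beta=\frac1{k+1}.
$$

Let $\mathcal K$ be a simplicial complex on $\{1,\dots,n\}$, other than the full simplex, in which every set of at most $k+1$ vertices is a face. We consider two cases.

- **(A)** $\mathcal K$ is the boundary of a simplex with $n=k+2$ vertices, and $\mathcal U=\Delta$.
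- **(B)** $\mathcal K$ is any such complex, and $\mathcal U=\{u\in[0,1]^n: u(\sigma)\ge1\text{ for every nonface }\sigma\}$.

In both cases, the label space is the compact polyhedron

$$
\mathcal Y=\{x\in\mathbb R^n: x^+\in\Delta,\ x^-\in\mathcal U\}. \tag{3}
$$

In case (A), this is $\{x:\sum_jx_j=0,\ \|x\|_1=2\}$, the deleted product of a simplex (see Matoušek, 2003). Radial projection identifies it with $\mathbb S^k$.

**Definition 3.** For $\tau,\eta\in(0,1]$, the *overlap loss* on (3) is

$$
\ell(t,y)=\bigl(1+\eta\,h(t^-)\bigr)\,t^+\!\cdot y^-\;+\;\eta\,D(t^-,y^-)\;+\;\eta^2\|t^+-y^+\|^2, \tag{4}
$$

where

$$
h(u)=\beta\sum_{j=1}^n\log\frac{1+\tau}{u_j+\tau},\qquad
D(u,v)=\sum_{j=1}^n\Bigl[(v_j+\tau)\log\frac{v_j+\tau}{u_j+\tau}-v_j+u_j\Bigr].
$$

The function $D$ is a smoothed Kullback-Leibler divergence. All three terms of (4) are continuous, nonnegative, and zero at $t=y$. The last two vanish together only at $t=y$, so (4) is a loss.

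> **Example 3.** In case (A) with $k=1$, the label space is a hexagon. Let $q=\mathbb E\,Y^-$. For small $\eta$, the expected loss is close to $t^+\!\cdot q$. If $q$ has a unique smallest coordinate $q_i$, the central prediction puts its positive part there, and the variance is about $q_i$.
>
> Its negative part must then vanish at $i$. The smaller terms of (4) make it share the displaced mass equally, giving about $q_j+q_i/2$ in the other two coordinates. Bias plus variance is thus at most about $t^+\!\cdot q+\frac32q_i\le\frac52\,t^+\!\cdot q$.

**Theorem 4.** *In either case, and for every $\epsilon\in(0,1)$, there are $\tau$ and $\eta$ such that the overlap loss satisfies*

$$
(1-\epsilon)\,L(t,\mu)\;\le\;\ell(t,y^*)+V(\mu)\;\le\;\Bigl(2+\frac1{k+1}+\epsilon\Bigr)L(t,\mu) \tag{5}
$$

*for all $\mu\in\mathcal P$, $t\in\mathcal Y$, and $y^*\in C(\mu)$.*

The difficulty is that (5) bounds relative errors. It must also hold when the leading term of (4) is tiny and the smaller terms take over. The proof compares the central prediction with the solution of a convex quadratic problem, and shows that the difference is negligible at every scale.

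Case (B) covers all noncontractible finite homotopy types.

**Proposition 5.** *Let $X$ be a noncontractible compact polyhedron and $k=k(X)$. There is a complex $\mathcal K$ as above for which the label space (3) of case (B) is homotopy equivalent to $X$.*

## 5. Optimality

The lower bounds all follow from one lemma. On a space with a hole, some distribution has candidate centers that are at least as spread out as the distribution itself.

**Lemma 6.** *Let $\mathcal Y$ have a $k$-hole. Let $\Phi:\mathcal P\to\mathbb R_{\ge0}$ be continuous and vanish exactly on the point masses. Let $\mu\mapsto R(\mu)\subseteq\mathcal Y$ have nonempty values and a closed graph, with $R(\delta_y)=\{y\}$. Then, for each $s\in(0,1]$, there are $\mu\in\mathcal P$ and a distribution $\nu$ on at most $k+2$ points of $R(\mu)$ such that*

$$
\Phi\bigl((1-s)\mu+s\nu\bigr)\ge\Phi(\mu)>0 .
$$

To prove it, we fill the hole with distributions, keeping the largest value of $\Phi$ nearly as small as possible. We choose a center at each vertex of a fine triangulation and interpolate between these centers. This gives another filling, whose largest value of $\Phi$ cannot be smaller than the optimum.

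The minimax value is an analogue of the filling radius of Gromov (1983). For powers of metrics, Adams et al. (2024) study the sublevel sets of the two functionals $\Phi$ that we use. Bounding the jumps of a discontinuous map through a small number of nearby values goes back at least to Dubins and Schwarz (1981).

**Theorem 7.** *Let $\mathcal Y$ have a $k$-hole, and let $\ell$ be any loss on $\mathcal Y$. Then some $\mu\in\mathcal P$ has central predictions $y_1,y_2$ with*

$$
\ell(y_1,y_2)\ge\frac{k+2}{k+1}\,V(\mu)>0 .
$$

*Consequently,*

$$
K(\ell)\ge2+\frac1{k+1}.
$$

**Corollary 8.**

1. *Every disconnected label space has $K^*(\mathcal Y)=3$, attained by every continuous metric.*
2. *If $\mathcal Y$ is a sphere or a finite product of spheres, then $K^*(\mathcal Y)=2+1/(k(\mathcal Y)+1)$.*
3. *For a noncontractible compact polyhedron $X$, the minimum of $K^*(\mathcal Y)$ over label spaces homotopy equivalent to $X$ is $2+1/(k(X)+1)$.*
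4. *A label space carrying a loss with overshoot at most $2$ is contractible. No larger constant has this property.*

Theorem 7 gives all the lower bounds. The upper bounds come from Example 2, Theorem 4, and Proposition 5. On a product we add the losses of the factors, so that expected loss, bias, and variance all add. For the last statement we let $k\to\infty$.

In particular, the zero-one loss has the smallest possible overshoot on a finite set of classes. On spheres, getting below $3$ requires giving up rotation invariance.

**Proposition 9.** *Let $\iota:\mathcal Y\to\mathcal Y$ be a continuous involution without fixed points. If $\ell(\iota t,\iota y)=\ell(t,y)$ for all $t,y$, then $K(\ell)\ge3$.*

> **Example 4.** The optimal overshoot is $5/2$ for one or several angles and $7/3$ for directions in $\mathbb R^3$. Among rotation-invariant losses on the circle or sphere it is $3$, by Example 2 and Proposition 9 with $\iota y=-y$. On $SO(3)$, the optimum lies between $5/2$ and $3$. Among left-invariant losses it is exactly $3$, as we see by letting $\iota$ multiply by a half-turn.

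For symmetric losses, label noise raises the lower bound by one. The central labels of a distribution $\mu$ are then also given by $C(\mu)$, and its intrinsic noise is $V(\mu)$.

**Theorem 10.** *Let $\mathcal Y$ have a $k$-hole, and let $\ell$ be a symmetric loss. There are independent labels $T$ and predictions $Y$, with a central label $t^*$ and a central prediction $y^*$, such that*

$$
\underbrace{\mathbb E\,\ell(T,t^*)}_{\text{intrinsic noise}}+\underbrace{\ell(t^*,y^*)}_{\text{bias}}+\underbrace{\mathbb E\,\ell(y^*,Y)}_{\text{variance}}
\;\ge\;\Bigl(3+\frac1{k+1}\Bigr)\,\mathbb E\,\ell(T,Y)>0 .
$$

> **Example 5.** For $k=0$, the zero-one loss attains this constant $4$. Noise and variance are each at most the expected loss. The bias is zero unless the modes of $T\sim\nu$ and $Y\sim\mu$ differ, so suppose they are classes $1$ and $2$. Then $\nu_1\mu_1+\nu_2\mu_2\le\frac12(\nu_1+\nu_2)(\mu_1+\mu_2)$, and $\nu_i\le\frac12$ for $i\ge3$. Hence $\Pr(T=Y)\le\frac12$, and the bias is at most twice the expected loss.

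## 6. Relaxing the Assumptions

For an exact decomposition, the definition of the central prediction is forced (Heskes, 2025, Proposition 3). An approximate decomposition could use other centers, and other formulas for bias and variance. We therefore keep only three requirements. The variance ignores the label. The bias depends on the predictions through a single point of $\mathcal Y$. A deterministic prediction is its own center and has no variance.

**Theorem 11.** *Let $\ell$ be a loss on a noncontractible label space. Let $c:\mathcal P\to\mathcal Y$, $v:\mathcal P\to\mathbb R$, and $B:\mathcal Y\times\mathcal Y\to\mathbb R$ be arbitrary maps with $c(\delta_y)=y$ and $v(\delta_y)=0$. Suppose that $\alpha>0$ and*

$$
\alpha\,L(t,\mu)\le B(t,c(\mu))+v(\mu)\le\alpha'\,L(t,\mu)\qquad\text{for all }t,\mu .
$$

*Then $\alpha'/\alpha\ge2$. If $c(\mu)\in C(\mu)$ for all $\mu$, then $\alpha'/\alpha\ge2+1/(k(\mathcal Y)+1)$.*

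Because Theorem 4 is two-sided, the second constant is optimal on every sphere. Letting the dimension grow shows that the first constant is optimal as well.

The assumptions of Section 2 cannot simply be dropped.

> **Example 6.** Without continuity, we can represent the circle by angles in $[0,2\pi)$ and use the squared error, which satisfies (1). If distinct points may have zero loss, the squared difference of first coordinates satisfies (1) on the circle.
>
> Without compactness, take $\mathcal Y=\mathbb R^2\setminus\{0\}$, distributions with finite second moments, and
> $$\ell(t,y)=\|t-y\|^2+\epsilon\,(\|t\|-\|y\|)^2 .$$
> With $m=\mathbb EY$, the expected loss is $(1+\epsilon)\|t\|^2-2t\cdot m-2\epsilon\|t\|\,\mathbb E\|Y\|$ plus a constant. The origin never minimizes this, so central predictions exist in $\mathcal Y$. With $s^2=\mathbb E\|Y-m\|^2$, we have $\|y^*-m\|^2+s^2\le V(\mu)\le(1+\epsilon)s^2$. Hence $\|y^*-m\|\le\sqrt\epsilon\,s$, and (1) holds up to a factor $1+O(\sqrt\epsilon)$ despite the hole.

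## 7. Conclusion

The clean decomposition of Bregman divergences has no nearly exact counterpart on a compact label space with a hole. Every loss overshoots by more than a factor of two, and the best bound in terms of homotopy type is $2+1/(k+1)$. Enlarging the domain, as Heskes (2025) suggests, is therefore necessary even for approximate decompositions. A compact enlargement that is again a label space must fill every hole.

Two questions remain open. Beyond disconnected spaces and products of spheres, our matching losses live on a homotopy equivalent space, and we do not know the exact value of $K^*(SO(3))$. We also do not know the optimal constant with label noise when $k\ge1$.

## Appendix

### Proof of Proposition 2

Choose $\mu$, $t$, and $y^*\in C(\mu)$ that violate (2). For $s\in(0,1)$, the distribution $\mu_s=(1-s)\mu+s\delta_{y^*}$ has $y^*$ as its only central prediction. By continuity, it still violates (2) for small $s$. Approximate $\mu_s$ weakly by equally weighted finite ensembles. Since $\mathcal Y$ is compact and $C$ has a closed graph, all their central predictions converge to $y^*$. Eventually they all violate (2). ∎

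### Proof of Theorem 4

Fix $\tau=\epsilon/(18n^4)$. Constants in $O(\cdot)$ depend only on $n$ and $\tau$, and we choose $\eta$ at the end.

**Preliminaries.** We have $D(u,v)=\sum_j\psi(u_j,v_j)$, where

$$
\psi(u,v)=\int_v^u\frac{s-v}{s+\tau}\,ds,\qquad |\partial_v\psi(u,v)|=\Bigl|\log\frac{v+\tau}{u+\tau}\Bigr|\le\frac{|u-v|}\tau .
$$

For $u,v,v'\in[0,1]^n$, this gives

$$
\frac{\|u-v\|^2}4\le D(u,v)\le\frac{\|u-v\|^2}{2\tau},\qquad
|D(u,v')-D(u,v)|\le\frac{(\|u-v\|+\|v'-v\|)\,\|v'-v\|}{\tau}. \tag{6}
$$

For $q\in\mathcal U$, the following vectors also lie in $\mathcal U$.

- **(F1)** For any $i$, the vector $q^{(i)}$ with coordinate $i$ equal to zero and other coordinates $\min(1,q_j+\beta q_i)$.
- **(F2)** For any index set $A$ with $q(A)<1$, the vector that is zero on $A$ and equals $\min\bigl(1,q_j/(1-q(A))\bigr)$ elsewhere.

In case (A), both vectors sum to one. In case (B), a nonface constraint holds if one of its coordinates equals one. Otherwise it follows by summation, using for (F1) that a nonface has at least $k+2$ elements.

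Given $\mu$, put $p=\mathbb EY^+\in\Delta$ and $q=\mathbb EY^-\in\mathcal U$. Define

$$
G(x)=x\cdot q+\eta^2\|x-p\|^2,\qquad H(t)=h(t^-)\,t^+\!\cdot q+D(t^-,q),\qquad M(t)=G(t^+)+\eta H(t).
$$

Since $D(u,v)-D(q,v)$ is affine in $v$,

$$
L(t,\mu)=M(t)+W,\qquad W=\eta\,\mathbb ED(q,Y^-)+\eta^2\,\mathbb E\|Y^+-p\|^2\ge0 .
$$

Thus $y^*$ minimizes $M$. Fix a label $t$ and write $M_t=M(t)$. As $W\ge0$, it suffices to prove

$$
(1-\epsilon)M_t\le\ell(t,y^*)+M(y^*)\le(2+\beta+\epsilon)M_t . \tag{7}
$$

We write $b=(y^*)^+$, $u=(y^*)^-$, and $g=b\cdot q$, and let $S$ be the support of $b$. From $M(y^*)\le M_t$ we get

$$
g\le M_t,\qquad t^+\!\cdot q\le M_t,\qquad \eta\|b-p\|\le\sqrt{M_t},\qquad\eta\|t^+-p\|\le\sqrt{M_t}. \tag{8}
$$

**Step 1: a convex comparison problem.** Let $a$ minimize $G$ on $\Delta$, with support $A$ and value $G_0\le M_t$. The optimality conditions are

$$
q+2\eta^2(a-p)=\lambda\mathbf 1+\xi,\qquad \xi\ge0,\qquad\xi\cdot a=0. \tag{9}
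$$

They imply

$$
G(x)=G_0+\xi\cdot x+\eta^2\|x-a\|^2\qquad(x\in\Delta). \tag{10}
$$

Summing (9) over $A$ gives $|A|\lambda=q(A)+2\eta^2(1-p(A))\ge0$. Outside $A$ we have $a_j=0$, so (9) yields $0\le\xi\le q$.

For $j\in A$, subtract from coordinate $j$ of (9) the inner product of (9) with $a$. Since $a\cdot q\le\min(1,G_0)$, we obtain

$$
q_j\le a\cdot q+4\eta^2\|a-p\|\le5\sqrt{G_0}.
$$

If $q(A)\le\frac12$, then (F2) gives $u'\in\mathcal U$ vanishing on $A$, with $\|u'-q\|=O(\sqrt{G_0})$. Then $a-u'\in\mathcal Y$, and $M(a-u')=G_0+O(\eta G_0)$ by (6).

If $q(A)>\frac12$, then $G_0\ge(10n)^{-2}$. Let $q_i$ be the smallest coordinate of $q$, and let $e_i$ be the corresponding unit vector. By (F1), $e_i-q^{(i)}\in\mathcal Y$, and $M(e_i-q^{(i)})=q_i+O(\eta)\le G_0+O(\eta G_0)$.

In both situations, minimality of $y^*$ gives

$$
M(y^*)-G_0=\xi\cdot b+\eta^2\|b-a\|^2+\eta H(y^*)=O(\eta M_t), \tag{11}
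$$

where all three summands are nonnegative.

**Step 2: reduction to the overlap term.** By (6), (10), and (11),

$$
\eta\|b-a\|=O(\sqrt{\eta M_t}),\qquad\|u-q\|=O(\sqrt{M_t}),
$$

$$
\eta\|t^+-a\|\le\sqrt{M_t},\qquad\|t^--q\|=O(\sqrt{M_t/\eta}).
$$

Replacing $\eta^2\|t^+-b\|^2$ by $\eta^2\|t^+-a\|^2$ therefore changes it by $O(\sqrt\eta M_t)$. By (6), so does replacing $\eta D(t^-,u)$ by $\eta D(t^-,q)$. Also, by (8) and (10),

$$
M_t=G_0+t^+\!\cdot\xi+\eta^2\|t^+-a\|^2+\eta D(t^-,q)+O(\eta M_t).
$$

Together with (11), these estimates give

$$
\ell(t,y^*)+M(y^*)=M_t+\bigl(1+\eta h(t^-)\bigr)\,t^+\!\cdot u-t^+\!\cdot\xi+O(\sqrt\eta M_t). \tag{12}
$$

**Step 3: optimality of the positive part.** With $u$ fixed, we can vary $b$ within the face of $\Delta$ indexed by $S$. Since $b$ lies in the relative interior of this face, the quantity

$$
(1+\eta h(u))\,q_j+2\eta^2(b_j-p_j)=\lambda+\xi_j+2\eta^2(b_j-a_j)+\eta h(u)\,q_j
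$$

is the same for all $j\in S$. Subtracting its $b$-weighted average, first on the left and then on the right, gives for $j\in S$

$$
|q_j-g|\le4\eta^2\|b-p\| \tag{13}
$$

and

$$
\xi_j\le\xi\cdot b+4\eta^2\|b-a\|+\eta h(u)|q_j-g|=\xi\cdot b+O(\eta^{3/2}\sqrt{M_t}).
$$

If $\xi_j>0$, then $a_j=0$, so $t_j^+\le\|t^+-a\|\le\sqrt{M_t}/\eta$. With (11), it follows that

$$
\sum_{j\in S}t_j^+\xi_j=O(\sqrt\eta M_t). \tag{14}
$$

**Step 4: optimality of the negative part.** Put $z=q+\beta g\mathbf 1$. As functions of $u'$, the expressions $g\,h(u')+D(u',q)$ and $D(u',z)$ differ by a constant. Hence $u$ minimizes $D(\cdot,z)$ among the vectors in $\mathcal U$ that vanish on $S$. The partial derivatives at $u$ are $r_j=(u_j-z_j)/(u_j+\tau)$. Define

$$
\rho=\max\Bigl(0,\ \max_{\sigma\text{ nonface}}\bigl(1-z(\sigma\setminus S)\bigr)\Bigr).
$$

Since $z\ge q\in\mathcal U$, we have $\rho\le q(S)$. We claim that

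$$
\min(1,z_j)\le u_j\le z_j+n^2\rho\,(u_j+\tau)\qquad(j\notin S). \tag{15}
$$

Suppose the left inequality fails. In case (B), raising $u_j$ lowers the objective. In case (A), we have $z(S^c)\le1-q(S)+g\le1=u(S^c)$. Some $l\notin S$ then has $u_l>z_l$, and moving mass from $l$ to $j$ lowers the objective. Both contradict minimality.

The right inequality says $r_j\le n^2\rho$, so we may assume $r_j>0$. Then $u_j>0$. Consider any nonface $\sigma\ni j$ with $u(\sigma)=1$. Its other coordinates are below one, so the left inequality gives $u_l\ge z_l$ throughout $\sigma\setminus S$. These differences sum to at most $\rho$. Pick $l\in\sigma$ with $u_l\ge1/n$. Then $l\notin S$ and $0\le r_l\le n\rho$.

Let $J$ be the set of indices picked, one for each such $\sigma$. If $j\in J$, we are done. Otherwise, lower $u_j$ by a small amount and raise every $u_l$ with $l\in J$ by that amount. This stays in $\mathcal U$; in case (A), it does so because $|J|=1$. Minimality gives $r_j\le\sum_{l\in J}r_l\le n^2\rho$, which proves (15).

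**Step 5: $\rho=O(\sqrt\eta)$.** If $S=\{i\}$, then $g=q_i$ and $z\ge q^{(i)}$, so $\rho=0$ by (F1).

Otherwise, take any $j\in S$ and some $i\in S\setminus\{j\}$. Define $\hat z_i=0$ and $\hat z_l=\min(1,z_l)$ for $l\ne i$. By (13), $q_i=g+O(\eta^2)$, and hence $q^{(i)}=\hat z+O(\eta^2)$. Since $G(b)\ge g$,

$$
0\le M(e_i-q^{(i)})-M(y^*)\le\eta\,\bigl[D(\hat z,z)-D(u,z)\bigr]+O(\eta^2).
$$

Coordinate $i$ contributes zero to the bracket. Every other coordinate contributes at most zero, because $\hat z_l$ minimizes $\psi(\cdot,z_l)$ on $[0,1]$. Since $u_j=0$, coordinate $j$ contributes

$$
-\int_0^{\hat z_j}\frac{z_j-s}{s+\tau}\,ds\le-\frac{q_j^2}4 .
$$

Thus $q_j=O(\sqrt\eta)$ for every $j\in S$, and $\rho\le q(S)=O(\sqrt\eta)$.

**Step 6: the two bounds.** For $j\notin S$, (15) gives $u_j\ge q_j\ge\xi_j$. With (12) and (14), this yields

$$
\ell(t,y^*)+M(y^*)\ge(1-O(\sqrt\eta))M_t .
$$

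For the upper bound, (15) gives

$$
(1-n^2\rho)\,t^+\!\cdot u\le t^+\!\cdot q+\beta g+n^2\tau\rho\,t^+(S^c).
$$

Since $b$ vanishes outside $S$, (13) and (8) give

$$
\rho\,t^+(S^c)\le n\bigl(g+4\eta^2\|b-p\|\bigr)\min\bigl(1,\sqrt n\,\|t^+-b\|\bigr)\le(n+8n^{3/2})M_t\le9n^2M_t .
$$

By Step 5, for small $\eta$ we get $t^+\!\cdot u\le(1+\beta+9n^4\tau+O(\sqrt\eta))M_t$. Substituting into (12) and using $\xi\ge0$,

$$
\ell(t,y^*)+M(y^*)\le\bigl(2+\beta+\epsilon/2+O(\sqrt\eta)\bigr)M_t .
$$

The constants do not depend on $\mu$, $t$, or $y^*$. A sufficiently small $\eta$ therefore gives (7). ∎

### Proof of Proposition 5

**The label space is homotopy equivalent to $\mathcal K$.** We use the nerve theorem (Björner, 1995, Theorem 10.6): if finitely many subcomplexes cover a complex and all their nonempty intersections are contractible, then the complex is homotopy equivalent to the nerve of the cover.

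Cover $\mathcal Y$ by the subpolyhedra $\{x\in\mathcal Y:x_i\ge0\}$. Their intersection over $i\in\sigma$ consists of the points whose negative part vanishes on $\sigma$. It is empty if $\sigma$ is a nonface. If $\sigma$ is a nonempty face, the indicator of its complement lies in $\mathcal U$. We can then contract the intersection by first moving $x^+$ linearly to $e_i$, for a fixed $i\in\sigma$, and next moving $x^-$ linearly to that indicator. The nerve is thus $\mathcal K$.

**Choice of $\mathcal K$.** For $k=0$, any triangulation of $X$ works. For $k\ge1$, the space $X$ is homotopy equivalent to a finite CW complex with one vertex and all other cells of dimension at least $k$. For $k=1$, this follows by collapsing a spanning tree. For $k\ge2$, it follows from the Hurewicz theorem and the minimal cell structure of Hatcher (2002, Proposition 4C.1).

We first build a simplicial complex $\mathcal L\simeq X$ from a point, using two kinds of step. One is an elementary expansion, which adds a simplex together with its only missing facet. The other adds a single simplex of dimension at least $k$ whose boundary is present.

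To attach a $j$-cell, take a simplicial approximation of its attaching map on an iterated barycentric subdivision $\Sigma$ of the boundary of a $j$-simplex. Add the simplicial mapping cylinder, which is a sequence of elementary expansions of the target (Whitehead, 1939). Then add a cone over its free end $\Sigma$. The sphere $\Sigma$ is shellable, so it can be built from a vertex by elementary expansions followed by one last facet. Coning this sequence adds the cone by elementary expansions followed by one $j$-simplex, as required.

Let $\mathcal T\subseteq\mathcal L$ consist of the initial point and all expansion pairs whose smaller simplex has dimension at most $k-1$. At every stage it contains all simplices of dimension at most $k-1$. Each of these pairs is therefore also an elementary expansion of $\mathcal T$, so $\mathcal T$ is a contractible subcomplex.

Form $\mathcal T'$ by adding to $\mathcal T$ every set of at most $k+1$ vertices that is not a face of $\mathcal L$. It contains all sets of at most $k$ vertices and is a complex. Let $\mathcal K$ be the union of $\mathcal L$ and a cone over $\mathcal T'$ with a new apex. Every set of at most $k+1$ vertices is a face of $\mathcal K$. The cone meets $\mathcal L$ in $\mathcal T$, so

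$$
\mathcal K\simeq\mathcal K/\operatorname{cone}(\mathcal T')=\mathcal L/\mathcal T\simeq\mathcal L\simeq X .
$$

Since $X$ is not contractible, $\mathcal K$ is not a full simplex. ∎

### Proof of Lemma 6

Let $\gamma$ be a $k$-hole. A *filling* is a continuous map $F:\mathbb B^{k+1}\to\mathcal P$ with $F(x)=\delta_{\gamma(x)}$ on the boundary. Fillings exist because $\mathcal P$ is convex. Put

$$
w=\inf_F\max_x\Phi(F(x)).
$$

We first show that $w>0$. As $\epsilon\downarrow0$, the compact sets $\{\Phi\le\epsilon\}$ decrease to the set of point masses. For some $\epsilon>0$, the Euclidean means of all distributions in this set therefore lie in a neighborhood that retracts onto $\mathcal Y$. If a filling had $\Phi\le\epsilon$ throughout, taking means and retracting would extend $\gamma$ to the ball. Hence $w\ge\epsilon$.

Fix a filling $F$ and a triangulation of the ball. At each vertex $x_i$, choose $y_i\in R(F(x_i))$. For a point $x$ with barycentric coordinates $\lambda_i(x)$, define

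$$
\nu_x=\sum_i\lambda_i(x)\,\delta_{y_i},\qquad F'(x)=(1-s)F(x)+s\nu_x .
$$

The map $F'$ is continuous, and each $\nu_x$ has at most $k+2$ atoms.

At boundary vertices, $y_i=\gamma(x_i)$. For $x$ on the boundary, the support of $F'(x)$ therefore approaches $\gamma(x)$, uniformly as the mesh tends to zero. Attach a collar to the ball, on which we interpolate linearly from $F'(x)$ to $\delta_{\gamma(x)}$. After rescaling, this is a filling. For a fine enough mesh, $\Phi<w$ on the collar. So $\Phi(F'(x))\ge w$ at some point $x$ of the original ball.

Let the mesh tend to zero. Along a subsequence, this point, its $k+2$ barycentric coordinates, and the corresponding $y_i$ all converge. Since $R$ has a closed graph, we obtain a value $\mu$ of $F$ and a distribution $\nu$ on at most $k+2$ points of $R(\mu)$ such that

$$
\Phi((1-s)\mu+s\nu)\ge w,\qquad\Phi(\mu)\le\max_x\Phi(F(x)).
$$

Now let $\max_x\Phi(F(x))$ tend to $w$ and pass to a subsequence again. The limit pair has the same support property and satisfies $\Phi((1-s)\mu+s\nu)\ge w\ge\Phi(\mu)$.

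Finally, if $\Phi(\mu)=0$, then $\mu$ is a point mass and $\nu=\mu$. This contradicts $w>0$. ∎

### Proof of Theorem 7

The variance vanishes exactly on point masses, and $C(\delta_y)=\{y\}$. Lemma 6 with $\Phi=V$, $R=C$, and $s=1$ gives $V(\nu)\ge V(\mu)>0$, where $\nu$ has at most $k+2$ atoms, all in $C(\mu)$.

Let $y_1$ be a heaviest atom, which has mass at least $1/(k+2)$. Let $y_2$ be an atom maximizing $\ell(y_1,\cdot)$. Since $\ell(y_1,y_1)=0$,

$$
V(\mu)\le V(\nu)\le L(y_1,\nu)\le\frac{k+1}{k+2}\,\ell(y_1,y_2).
$$

Taking $t=y_1$ and $y^*=y_2$ in (2), with $L(y_1,\mu)=V(\mu)$, gives $K(\ell)\ge1+\frac{k+2}{k+1}$. ∎

### Proof of Proposition 9

Choose $x$ minimizing $\ell(x,\iota x)$, and call the minimum $m>0$. For $\mu=\frac12(\delta_x+\delta_{\iota x})$, we have $0<V(\mu)\le L(x,\mu)=m/2$. If $y\in C(\mu)$, then $\iota y\in C(\mu)$ by invariance, and $\ell(y,\iota y)\ge m\ge2V(\mu)$. Take $t=y$ and $y^*=\iota y$ in (2). ∎

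### Proof of Theorem 10

The functional $Q(\mu)=\iint\ell\,d\mu\,d\mu$ is continuous and vanishes exactly on point masses. Put $\theta=(k+1)/(k+2)$, and apply Lemma 6 with $\Phi=Q$, $R=C$, and $s=1/(1+\theta)$. Since $\ell$ is symmetric and $\nu$ is supported on $C(\mu)$,

$$
0<Q(\mu)\le Q((1-s)\mu+s\nu)=\frac{\theta^2Q(\mu)+2\theta V(\mu)+Q(\nu)}{(1+\theta)^2}.
$$

Let $t^*,y^*$ be atoms of $\nu$ maximizing $\ell(t^*,y^*)$. Writing $\nu_i$ for the at most $k+2$ masses, we have

$$
Q(\nu)\le\Bigl(1-\sum_i\nu_i^2\Bigr)\ell(t^*,y^*)\le\theta\,\ell(t^*,y^*).
$$

Rearranging gives $2V(\mu)+\ell(t^*,y^*)\ge(2+1/\theta)\,Q(\mu)$. This is the claim for independent $T,Y\sim\mu$. ∎

### Proof of Theorem 11

Point masses give $\alpha\ell\le B\le\alpha'\ell$, so $B(y,y)=0$. Taking $t=c(\mu)$ then gives $v(\mu)\ge\alpha L(c(\mu),\mu)\ge\alpha V(\mu)$. With $K=\alpha'/\alpha$, it follows that $c(\mu)$ belongs to

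$$
R(\mu)=\{y\in\mathcal Y:\ \ell(t,y)+V(\mu)\le K\,L(t,\mu)\text{ for all }t\}.
$$

Thus $R$ has nonempty values, and its graph is closed by continuity. Taking $t=y$ shows that $R(\delta_y)=\{y\}$.

Apply Lemma 6 with $\Phi=V$ and $s=1$. For any $t\in C(\mu)$, every atom $y$ of $\nu$ satisfies $\ell(t,y)\le(K-1)V(\mu)$. Hence

$$
0<V(\mu)\le V(\nu)\le L(t,\nu)\le(K-1)V(\mu),
$$

so $K\ge2$.

If $c(\mu)\in C(\mu)$ for all $\mu$, then every distribution has a central prediction satisfying (2) for all labels. Proposition 2 gives $K\ge K(\ell)$, and Theorem 7 completes the proof. ∎
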